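# PAC-Bayes Bounds for Singular Posteriors and Margin Cones with a Free Apex

Claude

*Autonomous unpublished manuscript*

**Abstract** In Catoni's account of PAC-Bayes margin bounds, the patterns classified with margin form a cone whose apex is fixed in advance. We ask what it costs to choose this apex from the sample, or to replace it with a sample-dependent affine subspace of dimension $k$. Up to a universal factor, it is enough to add $k+1$ to the squared norm of the parameter, in any dimension and for any distribution of the i.i.d. data. The relevant posteriors have infinite Kullback–Leibler divergence. We show that, for linear classification with the 0–1 loss and a standard Gaussian prior, the squared Wasserstein distance $\mathcal D$ can be used instead. At a fixed confidence level, the generalization gap is at most of order $[(1+\mathcal D)/n]^{1/2}$ for Gaussian posteriors and $(\mathcal D/n)^{1/3}+n^{-1/2}$ for arbitrary ones. Both exponents are optimal. The Gaussian bound extends to ReLU networks, with $1+\mathcal D$ multiplied by the depth and by the logarithm of the number of units.

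## 1 PAC-Bayes Bounds for Singular Posteriors

Let $W_1,\dots,W_n$ be independent observations in a measurable space $\mathcal W$, with common distribution $\mathbb P$ and empirical measure $\overline{\mathbb P}$. Let $L:\mathcal W\times\mathbb R^d\to\{0,1\}$ be a measurable loss. As in [4], we write $\mathcal K$ for the Kullback–Leibler divergence and

$$L(\mathbb P,\rho)=\int L(w,\theta)\,\mathrm d\mathbb P(w)\,\mathrm d\rho(\theta).$$

The prior is $\pi=\mathcal N(0,I)$, and $\epsilon\in(0,1)$. The letter $C$ denotes a universal constant that may change from line to line. Matrices carry the Hilbert–Schmidt norm. The suprema that we integrate are universally measurable, and measures are completed when needed.

Our question comes from linear classification, where $w=(x,y)\in\mathbb R^d\times\{-1,+1\}$ and $L(w,\theta)=\mathbb 1[y\langle\theta,x\rangle\le0]$. Building on [15, 22], Catoni [4] bounds $L(\mathbb P,\theta)$ in terms of $\|\theta\|^2$ and the proportion of the sample falling outside the cone $\{y\langle\theta,x\rangle>\|x\|\}$. This needs no assumption on the patterns, but the apex is the origin. Affine hyperplanes are treated there only for patterns lying in a ball.

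We would like to place the apex after seeing the data. In homogeneous coordinates, this means replacing $\|x\|$ with $\|Sx\|$, where $S$ is a sample-dependent orthogonal projection. The corresponding posterior $\mathcal N(\theta,S^2)$ is singular with respect to $\pi$. The difficulty is already present on the line, where a free apex gives a margin to every threshold. Livni and Moran [19] proved that Kullback–Leibler bounds with a prior independent of $\mathbb P$ give no distribution-free guarantee for thresholds.

We will use the following assumption, where $\kappa\ge1$ is an integer.

**(A)** *For any linear subspace $E\subset\mathbb R^d$ of dimension $m\ge1$, the class $\{L(\cdot,\theta):\theta\in E\}$ has VC dimension at most $\kappa m$.*

It holds with $\kappa=1$ for any *half-space loss*

$$L(w,\theta)=\mathbb 1\big[\langle\theta,a(w)\rangle\le b(w)\big],$$

since $m+1$ affine inequalities in $m$ variables never realize all $2^{m+1}$ truth values.

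It also holds, with $\kappa\le CT\log(2U)$, for the binary classification error of a ReLU network with $T$ layers, $U$ units and weights $\theta$. This follows from the layerwise count used in [2]. Fix $N\ge m$ examples. Once the signs of the pre-activations in the earlier layers are given, those of the next layer are the signs of at most $NU$ polynomials of degree at most $T$ on $E$. They take at most $(8eTNU/m)^m$ values [8]. Shattering therefore requires $2^N\le(8eTNU/m)^{mT}$, which gives $N\le CmT\log(2U)$ because $T\le U$.

### 1.1 A Change of Measure Through Random Subspaces

For a finite set $\Lambda\subset(0,\infty)$, recall from [4] the functions

$$\Phi_\lambda(p)=-\frac1\lambda\log\big(1-p+pe^{-\lambda}\big),\qquad B_\Lambda(q,\delta)=\min_{\lambda\in\Lambda}\Phi_\lambda^{-1}\Big(q+\frac\delta\lambda\Big).$$

When $V$ is a linear subspace and $\rho=\rho_V\otimes\nu$ is a product probability measure on $V\oplus V^\perp$, let us put

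$$\mathcal K_V(\rho)=\frac12\int\|v\|^2\,\mathrm d\rho_V(v)+\mathcal K(\nu,\pi_{V^\perp}),$$

where $\pi_{V^\perp}$ is the standard Gaussian measure on $V^\perp$. The factor $\rho_V$ need not have a density.

**Proposition 1** *Assume (A) and put $\ell=2\kappa\log(n+1)+\log2$. With probability at least $1-\epsilon$, for any linear subspace $V$ and any $\rho=\rho_V\otimes\nu$,*

$$L(\mathbb P,\rho)\le\Big(1+\frac1n\Big)B_\Lambda\bigg(L(\overline{\mathbb P},\rho),\ \frac{\mathcal K_V(\rho)+(1+\dim V)\ell+\log(|\Lambda|/\epsilon)}n\bigg).$$

Thus the choice of $V$ incurs no cost depending on $d$. For instance, let $\rho=\mathcal N(\mu,S^2)$, where $S$ is symmetric with eigenvalues $s_j\ge0$. If $V$ is spanned by the eigenvectors indexed by $J$, then

$$\mathcal K_V(\rho)=\frac{\|\mu\|^2}2+\sum_{j\in J}\frac{s_j^2}2+\sum_{j\notin J}\Big(\frac{s_j^2-1}2+\log\frac1{s_j}\Big).\tag{1}$$

Optimizing over $J$ shows that each term $\log(1/s_j)$ of the usual divergence can be capped at $\ell+1/2$, at the price of one extra $\ell$.

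The proof rests on the following substitute for the variational formula of the divergence. Let $\Gamma_m$ be the distribution of a $d\times m$ matrix with independent standard Gaussian entries.

**Proposition 2** *For any $\rho=\rho_V\otimes\nu$, any $m>\dim V$ and any bounded measurable function $h$,*

$$\int h\,\mathrm d\rho\le\mathcal K_V(\rho)+\log\int\sup_{\theta\in\operatorname{Im}G}e^{h(\theta)}\,\mathrm d\Gamma_m(G).$$

*Proof* Put $k=\dim V$. The last integral increases with $m$, so we may take $m=k+1$. We claim that, for any $v\in V$,

$$\int\sup_{\theta\in\operatorname{Im}G}e^{h(\theta)}\,\mathrm d\Gamma_m(G)\ge e^{-\|v\|^2/2}\int e^{h(v+\xi)}\,\mathrm d\pi_{V^\perp}(\xi).\tag{2}$$

This is clear when $k=0$. Otherwise, choose orthonormal coordinates in which $V=\mathbb R^k$ and $v=(0,\dots,0,\|v\|)$. Let $G_1$ consist of the first $k$ rows of $G$, and $G_2$ of the others.

The orthogonal complement in $\mathbb R^{k+1}$ of the first $k-1$ rows is almost surely a plane. The projection $z$ of the $k$th row on this plane is conditionally standard Gaussian, so the event $\{\|z\|\ge\|v\|\}$ has probability $e^{-\|v\|^2/2}$. On this event the plane contains a unit vector $u$, which we choose measurably from $G_1$, such that $\langle z,u\rangle=\|v\|$. In other words, $G_1u=v$. Given $G_1$, the vector $G_2u$ has distribution $\pi_{V^\perp}$. Evaluating $h$ at $Gu$ proves (2).

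Now take logarithms, use the usual inequality

$$\log\int e^{h(v+\xi)}\,\mathrm d\pi_{V^\perp}(\xi)\ge\int h(v+\xi)\,\mathrm d\nu(\xi)-\mathcal K(\nu,\pi_{V^\perp}),$$

and integrate with respect to $\rho_V$. □

Inequality (2) is in the spirit of Crofton's formula. Random subspaces are a familiar tool for margin bounds [9, 12, 16], where they serve to approximate a classifier. Here the subspace contains an exact draw from the posterior.

*Proof of Proposition 1* Fix $\lambda\in\Lambda$ and a $d\times m$ matrix $G$, and put

$$h(\theta)=n\lambda\Big\{\Phi_\lambda\big[\tfrac n{n+1}L(\mathbb P,\theta)\big]-L(\overline{\mathbb P},\theta)\Big\}.$$

Following Devroye [6], extend the sample to a much larger one, of size $N=n(n+1)$ and empirical measure $\mathbb P_N$. The conditional expectation of $L(\mathbb P_N,\theta)$ given $W_1,\dots,W_n$ is at least $\frac n{n+1}L(\mathbb P,\theta)$. Since $\Phi_\lambda$ is convex and increasing, Jensen's inequality gives

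$$\mathbb E\sup_{\theta\in\operatorname{Im}G}e^{h(\theta)}\le\mathbb E\sup_{\theta\in\operatorname{Im}G}\exp\Big(n\lambda\big\{\Phi_\lambda[L(\mathbb P_N,\theta)]-L(\overline{\mathbb P},\theta)\big\}\Big).$$

By exchangeability, we may fix the $N$ observations and draw the first $n$ without replacement. Each exponential then has expectation at most one, since sampling without replacement has a Laplace transform no larger than sampling with replacement [11, Theorem 4]. By Sauer's lemma there are at most $(N+1)^{\kappa m}\le(n+1)^{2\kappa m}$ different loss vectors.

Integrate in $G$, apply Markov's inequality at level $\epsilon2^{-m}/|\Lambda|$, and take a union bound. With probability at least $1-\epsilon$, for all $m\ge1$ and $\lambda\in\Lambda$,

$$\log\int\sup_{\theta\in\operatorname{Im}G}e^{h(\theta)}\,\mathrm d\Gamma_m(G)\le m\ell+\log(|\Lambda|/\epsilon).$$

We conclude with Proposition 2 and the convexity of $\Phi_\lambda$. □

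### 1.2 Wasserstein Bounds for Gaussian Posteriors

If we give up explicit constants, the factor $\log n$ can be removed. Let

$$\mathcal D(\rho,\pi)=\inf\big\{\mathbb E\|\theta-g\|^2:\ \theta\sim\rho,\ g\sim\pi\big\}$$

be the squared Wasserstein distance. Talagrand's inequality [24] states that $\mathcal D(\rho,\pi)\le2\mathcal K(\rho,\pi)$. From now on $S$ is a symmetric positive semidefinite matrix, so that

$$\mathcal D\big(\mathcal N(\mu,S^2),\pi\big)=\|\mu\|^2+\|S-I\|^2.$$

**Proposition 3** *Assume (A) and fix a 1-Lipschitz function $\psi:[0,1]\to\mathbb R$. With probability at least $1-\epsilon$, for any $\rho=\mathcal N(\mu,S^2)$ and any $\eta\in(0,1]$ such that $\eta\ge L(\overline{\mathbb P},\rho)$,*

$$\Big|\int\psi\big[L(w,\rho)\big]\,\mathrm d(\mathbb P-\overline{\mathbb P})(w)\Big|\le C\big(\sqrt{\eta\delta}+\delta\big),$$

*where*

$$\delta=\frac{\|\mu\|^2+\kappa\big(1+\|S-I\|^2\big)\log(e/\eta)+\log(\epsilon^{-1})}n.$$

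*In particular, with probability at least $1-\epsilon$, for any Gaussian measure $\rho$, singular or not,*

$$\big|L(\mathbb P,\rho)-L(\overline{\mathbb P},\rho)\big|\le C\sqrt{\frac{\kappa[1+\mathcal D(\rho,\pi)]+\log(\epsilon^{-1})}n}.\tag{3}$$

The Wasserstein bounds of [1, 21, 25] require the loss or the generalization gap to be Lipschitz or smooth in $\theta$. The total variation bound of [1] and the VC-type transport bounds of [3] cover classification, but involve the VC dimension of the whole model. For linear classification, (3) needs no regularity and does not involve $d$. It nevertheless contains the optimal VC rate $\sqrt{d/n}$: take for $\rho$ the Dirac mass at $t\theta$ and let $t\downarrow0$.

We first record a form of Dudley's chaining argument [7]. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Equip $\{0,1\}^n$ with the Hamming distance divided by $n$. For a non-empty $F\subset\{0,1\}^n$, let $H(t)$ be the logarithm of the largest size of a subset of $F$ whose mutual distances exceed $t$.

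**Proposition 4** *Let $\eta\in(0,1]$ and $\eta_j=4^{-j}\eta$. There is a map $f\mapsto f^0$ from $F$ to $F$, taking at most $e^{H(\eta)}$ values and moving each point by at most $\eta$, such that for any integer $J\ge0$,*

$$\max_{f\in F}\langle\sigma,f-f^0\rangle\le n\eta_J+\sum_{j=1}^J\sqrt{20\,n\eta_jH(\eta_j)}+\sqrt{5n\eta}\,Z,$$

*where $Z\ge0$ does not depend on $J$ and satisfies $\mathbb E\exp(Z^2/4)\le2$.*

*Proof* Let $f^j$ be a nearest point to $f$ in a largest $\eta_j$-separated subset of $F$. It is within $\eta_j$ of $f$. The vectors $f^j-f^{j-1}$ take at most $e^{2H(\eta_j)}$ values and have squared Euclidean norm at most $5n\eta_j$. By Hoeffding's inequality and a union bound,

$$Z_j=\Big[(5n\eta_j)^{-1/2}\max_f\langle\sigma,f^j-f^{j-1}\rangle-2\sqrt{H(\eta_j)}\Big]_+$$

exceeds $t\ge0$ with probability at most $e^{-t^2/2}$. Hence $\mathbb E\exp(Z_j^2/4)\le2$. By convexity, the same holds for $Z=\sum_{j\ge1}2^{-j}Z_j$. It remains to add the increments and to use $\langle\sigma,f-f^J\rangle\le n\eta_J$. □

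*Proof of Proposition 3* We may assume that $\psi(0)=0$. Fix $\eta\in(0,1]$, $\lambda>0$ and an integer $D\ge1$, and put

$$\tau=\log(e/\eta),\qquad Q=\kappa D\tau+n\lambda^2\eta,$$

$$\mathcal G=\big\{\mathcal N(\mu,S^2):\ \|\mu\|^2\le\kappa D\tau,\ \|S-I\|^2\le D\big\}.$$

*A fixed subspace.* Fix $w_1,\dots,w_n$ and a $d\times5D$ matrix $G$. Let $F$ be the set of vectors $(L(w_i,\theta))_{i\le n}$, where $\theta\in\operatorname{Im}G$. For a class of VC dimension at most $v$, Haussler's theorem [10] gives $e^{H(t)}\le e(v+1)(2e/t)^v$ when $0<t\le1$. Taking $v=5\kappa D$, we get $H(\eta_j)\le C\kappa D\tau(j+1)$. Letting $J\to\infty$ in Proposition 4 shows that, for any $f\in F$,

$$\sum_i(\lambda\sigma_i-\lambda^2)(f_i-f_i^0)\le n\lambda^2\eta+C\lambda\sqrt{n\eta\kappa D\tau}+\lambda\sqrt{5n\eta}\,Z\le CQ+\frac{Z^2}8.$$

For each value of $f^0$, we have $\mathbb E\exp\big[2\sum_i(\lambda\sigma_i-\lambda^2)f_i^0\big]\le1$, because $\cosh(2\lambda)\le e^{2\lambda^2}$. The Cauchy–Schwarz inequality then yields

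$$\mathbb E\max_{f\in F}\exp\Big[\sum_i(\lambda\sigma_i-\lambda^2)f_i\Big]\le e^{CQ}.\tag{4}$$

*Change of measure.* Given $\rho\in\mathcal G$, let $V$ be spanned by the eigenvectors of $S$ for which $s_j\le1/2$. Then $\dim V\le4D<5D$. We have $s^2\le(s-1)^2$ when $s\le1/2$, and $s^2-1-2\log s\le3(s-1)^2$ when $s\ge1/2$. By (1),

$$\mathcal K_V(\rho)\le\tfrac12\|\mu\|^2+\tfrac32\|S-I\|^2\le2\kappa D\tau.$$

Apply Proposition 2 with $m=5D$ to $h(\theta)=\sum_i(\lambda\sigma_i-\lambda^2)L(w_i,\theta)$. The integral over $G$ does not depend on $\rho$, so (4) and Fubini's theorem give

$$\mathbb E\sup_{\rho\in\mathcal G}\exp\Big[\sum_i(\lambda\sigma_i-\lambda^2)L(w_i,\rho)\Big]\le e^{CQ}.$$

*Contraction.* The argument of Ledoux and Talagrand [17, Theorem 4.12] turns this into

$$\mathbb E\sup_{\rho\in\mathcal G}\exp\Big[\sum_i\Big(\lambda\sigma_i\psi[L(w_i,\rho)]-\lambda^2L(w_i,\rho)\Big)\Big]\le e^{CQ}.\tag{5}$$

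Indeed, treating one sign at a time, it suffices to check that for any $A,A'\in\mathbb R$ and $t,t'\in[0,1]$,

$$e^{A+\lambda\psi(t)}+e^{A'-\lambda\psi(t')}\le e^{\max\{A+\lambda t,\,A'+\lambda t'\}}+e^{\max\{A-\lambda t,\,A'-\lambda t'\}}.$$

The larger exponent on the left is at most the larger one on the right. The sum of the exponents is at most $A+A'+\lambda|t-t'|$ on the left, and at least this number on the right. The inequality follows because the exponential is convex and increasing.

*Symmetrization.* Let $\Delta_\psi(\rho)$ be the integral in the statement. Write $p=L(\mathbb P,\rho)$ and $q=L(\overline{\mathbb P},\rho)$. Introduce an independent copy $(W_i')$ of the sample, and put $t_i=L(W_i,\rho)$ and $t_i'=L(W_i',\rho)$. By Jensen's inequality, followed by random exchanges of $W_i$ and $W_i'$,

$$\begin{aligned}
&\mathbb E\sup_{\rho\in\mathcal G}\exp\Big\{\frac{n\lambda}2\big[\Delta_\psi(\rho)-\lambda(p+q)\big]\Big\}\\
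&\quad\le\mathbb E\sup_{\rho\in\mathcal G}\exp\Big\{\frac12\sum_i\big[\lambda\sigma_i\psi(t_i')-\lambda^2t_i'\big]+\frac12\sum_i\big[-\lambda\sigma_i\psi(t_i)-\lambda^2t_i\big]\Big\}\le e^{CQ}.
\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality and (5). Now choose

$$\delta'=\frac{\kappa D\tau+\log(\epsilon^{-1})}n,\qquad\lambda=\frac12\min\big\{1,\sqrt{\delta'/\eta}\big\}.$$

By Markov's inequality, with probability at least $1-\epsilon e^{-D\tau}/3$, for any $\rho\in\mathcal G$,

$$\Delta_\psi(\rho)\le\lambda(p+q)+C\big(\sqrt{\eta\delta'}+\delta'\big).\tag{6}$$

Apply this to $\psi$, to $-\psi$ and to the identity. The last choice gives $p\le3q+C(\sqrt{\eta\delta'}+\delta')$. When $q\le\eta$, substituting this in (6) gives $|\Delta_\psi(\rho)|\le C(\sqrt{\eta\delta'}+\delta')$.

*Union bound.* Let $D=2^l$ and $\eta=e^{-j}$, where $l,j\ge0$ are integers. The total probability of failure is at most $\epsilon\sum_l(e^{2^l}-1)^{-1}<\epsilon$. Given any $\rho$ and $\eta$ as in the statement, round $\eta$ up to this grid. Then take for $D$ the least power of two not smaller than $1+\|S-I\|^2+\|\mu\|^2/(\kappa\tau)$. We get $\rho\in\mathcal G$ and $\delta'\le2\delta$, while $\eta$ has grown by a factor at most $e$. This proves the first claim.

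For (3), take $\eta=1$ and the identity for $\psi$, and note that the left-hand side is at most one. □

### 1.3 Wasserstein Bounds for Arbitrary Posteriors

Inequality (3) fails for general posteriors. For half-space losses, a dimension-free bound still holds, with another exponent.

**Proposition 5** *Let $L$ be a half-space loss. With probability at least $1-\epsilon$, for any probability measure $\rho$ on $\mathbb R^d$,*

$$\big|L(\mathbb P,\rho)-L(\overline{\mathbb P},\rho)\big|\le C\bigg(\frac{\mathcal D(\rho,\pi)}n\bigg)^{1/3}+C\sqrt{\frac{\log(2/\epsilon)}n}.\tag{7}$$

*Conversely, for any $n$ there is a linear classification problem in dimension $2n$ with the following property. For any sample and any $t\in(0,1]$, the inequality $L(\mathbb P,\rho)-L(\overline{\mathbb P},\rho)\ge t/6$ holds for some $\rho$ with $\mathcal D(\rho,\pi)\le nt^3$, and for some Gaussian $\rho$ with $\mathcal D(\rho,\pi)\le nt^2$.*

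Both (3) and (7) therefore have the right order over the whole range $1\le\mathcal D\le n$. To prove (7), we count the cells of a hyperplane arrangement near a Gaussian point. The idea of classifying cells by the face that contains the projection of the point is due to [13, 14, 20].

**Proposition 6** *Let $a_1,\dots,a_m\in\mathbb R^d$ and $b_1,\dots,b_m\in\mathbb R$. Let $N(g,r)$ be the number of values taken by $\big(\mathbb 1[\langle\theta,a_i\rangle\le b_i]\big)_{i\le m}$ on the ball $\|\theta-g\|\le r$. For any $s>0$,*

$$\int N(g,r)\,\mathrm d\pi(g)\le\exp\Big(\frac{r^2}{2s^2}+ms\Big).$$

*Proof* Assume first that the $a_i$ are linearly independent. For $J\subset\{1,\dots,m\}$, let $g_J$ be the projection of $g$ on $\{\theta:\langle\theta,a_i\rangle=b_i,\ i\in J\}$, and write $g-g_J=\sum_{i\in J}\alpha_{J,i}a_i$. For almost every $g$, none of the coefficients $\alpha_{J,i}$ vanishes.

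To each $f\in\{0,1\}^m$, associate the closed polyhedron on which $\langle\theta,a_i\rangle\le b_i$ if $f_i=1$, and $\langle\theta,a_i\rangle\ge b_i$ otherwise. Let $J$ be the set of constraints that are active at its nearest point to $g$. The optimality conditions show that this point is $g_J$ and that

$$f_i=\mathbb 1[\alpha_{J,i}>0]\quad(i\in J),\qquad f_i=\mathbb 1[\langle g_J,a_i\rangle<b_i]\quad(i\notin J).$$

Thus $J$ determines $f$, and $N(g,r)\le\sum_J\mathbb 1[\|g-g_J\|\le r]$.

The vector $g-g_J$ lies in a space of dimension $|J|$, where its density is at most $(2\pi)^{-|J|/2}$. Hence $\exp[-\|g-g_J\|^2/(2s^2)]$ has expectation at most $s^{|J|}$. By Markov's inequality,

$$\int N(g,r)\,\mathrm d\pi(g)\le e^{r^2/(2s^2)}(1+s)^m,$$

which implies the claim.

In general, replace $a_i$ with $(a_i,t^2e_i)\in\mathbb R^{d+m}$ and $b_i$ with $b_i+t$, where $(e_i)$ is the canonical basis of $\mathbb R^m$. The new vectors are linearly independent. For fixed $\theta$ and $g'\in\mathbb R^m$, the point $(\theta,g')$ produces the same binary vector as $\theta$ when $t>0$ is small enough. So $N(g,r)$ is at most the lower limit, as $t\downarrow0$, of the new count around $(g,g')$. Fatou's lemma concludes the proof. □

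*Proof of Proposition 5* Fix $w_1,\dots,w_n$. Let $F$ be the set of vectors $(L(w_i,\theta))_{i\le n}$, where $\|\theta-g\|\le r$. Its entropy $H(t)$ is a function of $g$, which we bound by Dudley's method of random extraction [7].

Let $t\in(0,1]$, and let $F'\subset F$ be a $t$-separated set of size $e^{H(t)}$. Draw $m$ independent uniform indices, independently of $g$. Two different elements of $F'$ agree on all of them with probability at most $e^{-mt}$. Let $c_f$ be the number of elements of $F'$ that agree with $f$ on these indices. The number of different restrictions is $\sum_{f\in F'}1/c_f$, and Jensen's inequality gives

$$\mathbb E\sum_{f\in F'}\frac1{c_f}\ge\frac{e^{H(t)}}{1+e^{H(t)-mt}}\ge\frac{e^{mt}}2\,\mathbb 1[H(t)\ge mt].$$

Integrating in $g$ and using Proposition 6 with $s=t/2$, we obtain

$$\pi\big[H(t)\ge mt\big]\le2\exp\big(2r^2/t^2-mt/2\big).$$

Taking $m=\lfloor z/t\rfloor$ shows that $\pi[H(t)\ge z]\le2\sqrt e\,\exp(2r^2/t^2-z/2)$ for any $z\ge0$. Consequently,

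$$\int\big[H(t)-4r^2/t^2\big]_+\,\mathrm d\pi\le7.\tag{8}$$

Write $r^2=nu^3$, and assume first that $0<u\le1$. By (8), we have $\sqrt{H(4^{-j})}\le2r4^j+Y_j$, where $Y_j\ge0$ and $\int Y_j^2\,\mathrm d\pi\le7$. Apply Proposition 4 with $\eta=1$, so that $f^0$ takes a single value, and with $J$ such that $u/4<4^{-J}\le u$. Since $\sum_{j\le J}2^j\le4/\sqrt u$, we get

$$\max_{f\in F}\langle\sigma,f\rangle\le37nu+\sqrt n\,Y,\tag{9}$$

where

$$Y=n^{-1/2}|\langle\sigma,f^0\rangle|+\sqrt{20}\sum_{j=1}^J2^{-j}Y_j+\sqrt5\,Z.$$

Minkowski's inequality shows that $\mathbb E\int Y^2\,\mathrm d\pi\le C$. When $u>1$, (9) holds with $Y=0$.

Let $\Delta(\theta)$ be one of the two functions $\pm[L(\mathbb P,\theta)-L(\overline{\mathbb P},\theta)]$, and let $\Delta_u(g)$ be its supremum over $\|\theta-g\|^2\le nu^3$. Apply the symmetrization inequality to the convex nondecreasing function $z\mapsto(z-75u)_+$. Using (9) and $(z-u)_+\le z^2/(4u)$, we find

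$$\mathbb E\int(\Delta_u-75u)_+\,\mathrm d\pi\le\mathbb E\int\Big(\frac2n\max_{f\in F}\langle\sigma,f\rangle-75u\Big)_+\mathrm d\pi\le\frac C{nu}.\tag{10}$$

Now consider

$$\Psi(g)=\sup_\theta\Big[\Delta(\theta)-150\big(\|\theta-g\|^2/n\big)^{1/3}\Big].$$

Put $u_l=2^l/\sqrt n$ for $l\ge0$. For any $z\ge0$, the first $u_l\ge z$ is at most $2z+n^{-1/2}$. Therefore

$$\Psi(g)\le\frac{75}{\sqrt n}+\sum_{l\ge0}\big[\Delta_{u_l}(g)-75u_l\big]_+,$$

and (10) gives $\mathbb E\int\Psi\,\mathrm d\pi\le C/\sqrt n$. Changing one observation changes $\int\Psi\,\mathrm d\pi$ by at most $1/n$. By the bounded differences inequality, with probability at least $1-\epsilon/2$,

$$\int\Psi\,\mathrm d\pi\le\frac C{\sqrt n}+\sqrt{\frac{\log(2/\epsilon)}{2n}}.$$

This event does not depend on $\rho$. On it, integrate the inequality $\Delta(\theta)\le\Psi(g)+150(\|\theta-g\|^2/n)^{1/3}$ against any coupling of $\rho$ and $\pi$, and use the concavity of the cube root. Doing so for both signs proves (7).

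For the converse, let $y=1$ and let $x$ be uniform on the canonical basis of $\mathbb R^{2n}$. Call a coordinate *observed* if its basis vector occurs in the sample. Starting from $g\sim\pi$, we define two posteriors.

- Change the sign of every observed coordinate of $g$ that lies in $[-t,0]$. Then $\mathcal D\le n(2\pi)^{-1/2}\int_0^t4z^2\,\mathrm dz\le nt^3$.
- Add $t$ to every observed coordinate. The result is Gaussian and $\mathcal D\le nt^2$.

In both cases the expected loss is $1/2$ on the unobserved vectors and $1/2-\alpha$ on the observed ones, where $\alpha=\pi(0\le g_1\le t)\ge t/3$. At least half of the vectors are unobserved, so the gap is at least $t/6$. □

## 2 Linear Classification with a Data-Dependent Cone

We return to $L(w,\theta)=\mathbb 1[y\langle\theta,x\rangle\le0]$, with no assumption on the distribution of $(x,y)$. For a symmetric positive semidefinite matrix $S$, define the margin error

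$$M(w,\theta,S)=\mathbb 1\big[y\langle\theta,x\rangle\le\|Sx\|\big].$$

The margin error of [4] is the case $S=I$. Constraints of this form also define the Gaussian margin machines of [5], whose Kullback–Leibler penalty diverges as $S$ becomes singular.

**Proposition 7** *With probability at least $1-\epsilon$, for any $\theta\in\mathbb R^d$, any symmetric positive semidefinite $S$ and any $\eta\in(0,1]$ such that $\eta\ge M(\overline{\mathbb P},\theta,S)$,*

$$L(\mathbb P,\theta)\le M(\overline{\mathbb P},\theta,S)+C\big(\sqrt{\eta\delta}+\delta\big),$$

*where*

$$\delta=\frac{D\log(e/\eta)+\log(\epsilon^{-1})}n,\qquad D=1+\|\theta\|^2+\|S-I\|^2.$$

*Proof* We use Proposition 3 with $\kappa=1$ and $\psi(t)=\min\{(t-1/4)_+,1/4\}$. Put $\beta=2\log(e/\eta)$ and $\rho=\mathcal N(\sqrt\beta\,\theta,S^2)$. When $\theta'\sim\rho$, the score $y\langle\theta',x\rangle$ is Gaussian, with mean $\sqrt\beta\,y\langle\theta,x\rangle$ and standard deviation $\|Sx\|$, possibly zero.

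If $L(w,\theta)=1$, then $L(w,\rho)\ge1/2$. If $M(w,\theta,S)=0$, then $L(w,\rho)\le e^{-\beta/2}/2=\eta/(2e)<1/4$. It follows that

$$L(w,\theta)\le4\psi\big[L(w,\rho)\big]\le M(w,\theta,S),\qquad L(\overline{\mathbb P},\rho)\le\min\{1,2\eta\}.$$

Applying Proposition 3 at level $\min\{1,2\eta\}$ gives the result. □

Write $q$ for the empirical margin error. When $D\le n$, the choice $\eta=\max\{q,D/n\}$ gives

$$L(\mathbb P,\theta)\le q+C\sqrt{q\,\frac{D\log(e/q)+\log(\epsilon^{-1})}n}+C\,\frac{D\log(en/D)+\log(\epsilon^{-1})}n,\tag{11}$$

where the square root is zero if $q=0$.

For $S=I$ and patterns in the unit ball, (11) yields the margin bound of Larsen and Schalburg [16]. That bound matches the lower bound of [9], so the logarithms in (11) cannot be removed. For $S=0$, letting $\|\theta\|\to0$ yields the relative VC bound of Li, Long and Srinivasan [18] for half-spaces. Proposition 7 covers all the other matrices on the same event, so the metric may be fitted to the labelled sample.

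We can now answer our initial question.

**Corollary 1** *With probability at least $1-\epsilon$, the following holds for any $\theta\in\mathbb R^d$, any $\gamma\in\mathbb R$ and any non-empty affine subspace $A\subset\mathbb R^d$. Put*

$$q=\overline{\mathbb P}\big[y(\langle\theta,x\rangle-\gamma)\le\operatorname{dist}(x,A)\big].$$

*Then, for any $\eta\in(0,1]$ such that $\eta\ge q$,*

$$\mathbb P\big[y(\langle\theta,x\rangle-\gamma)\le0\big]\le q+C\big(\sqrt{\eta\delta}+\delta\big),$$

*where*

$$\delta=\frac{\big(1+\dim A+\|\theta\|^2\big)\log(e/\eta)+\log(\epsilon^{-1})}n.$$

*Proof* For each integer $R\ge1$, let $\Omega_R$ be the event of Proposition 7 for the patterns $x'=(x,R)\in\mathbb R^{d+1}$. The event that $\Omega_R$ occurs for infinitely many $R$ has probability at least $1-\epsilon$. On this event, given $\theta$, $\gamma$ and $A$, choose $R\ge|\gamma|$ such that $\Omega_R$ occurs.

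Put $\theta'=(\theta,-\gamma/R)$, and let $S$ be the orthogonal projection whose kernel is the linear span of $A\times\{R\}$. Then

$$\langle\theta',x'\rangle=\langle\theta,x\rangle-\gamma,\qquad\|Sx'\|\le\operatorname{dist}(x,A),$$

so the empirical margin error of $(\theta',S)$ is at most $q$. Moreover, $\|\theta'\|^2\le\|\theta\|^2+1$ and $\|S-I\|^2=1+\dim A$. Proposition 7 now gives the claim. □

Unlike [4, Corollary 20.1], this statement needs neither a ball containing the patterns nor a restriction on $\gamma$. A sum of a dimension and a margin term also appears in the work of Sabato, Srebro and Tishby [23]. There the subspace is determined by $\mathbb P$, and the orthogonal component must have a finite second moment. Here the subspace is chosen from the sample, and each pattern is measured against its own distance to it.

For an example, let $x=c+t(v+z)$ and $y=\operatorname{sign}(t)$. The point $c$ and the unit vector $v$ are unknown, and $(t,z)$ has any distribution such that $t\neq0$, $z\perp v$ and $\|z\|\le1$. The dimension and the radius-to-margin ratio of the sample can both be arbitrarily large. Yet the constraints

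$$\|\theta\|\le2,\qquad y_i\big(\langle\theta,x_i\rangle-\gamma\big)>\|x_i-c'\|,\quad i=1,\dots,n,$$

are jointly convex in $(\theta,\gamma,c')$, and they are satisfied by $(2v,2\langle v,c\rangle,c)$. Apply Corollary 1 with $A=\{c'\}$ and $\eta=1/n$. With probability at least $1-\epsilon$, every solution of these constraints has classification error at most $C\log(en/\epsilon)/n$.
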